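# A Sharp Degree Bound for Polynomial Optimization over Singular Real Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $W\subset\mathbb C^n$ be a variety of dimension $d$ and degree $\Delta$, defined and irreducible over $\mathbb Q$. Let $f\in\mathbb Q[X_1,\dots,X_n]$ have degree at most $D$, where $D\ge2$. We prove that the infimum of $f$ on $W\cap\mathbb R^n$, if finite, is an algebraic number of degree at most $\Delta\sum_{i=0}^d(\Delta-1)^i(D-1)^{d-i}$. No smoothness, compactness or attainment is assumed, and the bound does not involve $n$. For $1\le d<n$ it is attained whenever $D$ or $\Delta$ is even. The proof replaces recursion on singular loci by one critical system on $W\times W$. Both the bound and its sharpness extend to basic closed semi-algebraic subsets of $W\cap\mathbb R^n$.

**Keywords** Polynomial optimization, singular real variety, algebraic degree, conormal variety.

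## 1 Introduction

This paper concerns the exact value of

$$f^*=\inf_{x\in V}f(x),\qquad V=W\cap\mathbb R^n, \tag{1}$$

where $f\in\mathbb Q[X]=\mathbb Q[X_1,\dots,X_n]$ and $W\subset\mathbb C^n$ is an algebraic set defined over $\mathbb Q$. If $V$ is given by equations, $W$ may be their complex zero set. It may also be the Zariski closure of $V$ over $\mathbb Q$, whose dimension is the real dimension of $V$. An exact method has to produce a polynomial vanishing at $f^*$, and we ask how large its degree must be.

Greuet and Safey El Din [3] solved (1) under regularity assumptions. Wang, Yang and Zhi [1] removed these assumptions. They showed that, for equidimensional $V$, a finite $f^*$ is a generalized critical value on the smooth part or lies in the closure of $f(\mathrm{Sing}\,V)$ [1, Theorem 3.10]. Recursion on singular loci then gives polynomials of degree $(nD)^{2^{O(dn^2)}}$, one of which vanishes at $f^*$ [1, Theorem 4.6]. Here $D$ bounds all input degrees and $d$ is the complex dimension.

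Better bounds are known in terms of the defining equations. Block elimination gives $D^{O(n)}$ [2]. Nie and Ranestad [4] found the exact algebraic degree for generic data. Jeronimo, Perrucci and Tsigaridas [5] obtained $2^{n-1}D^n$ for even $D$ and a nonempty compact set of minimizers. El Hilany and Tsigaridas [6] treated unattained infima under smooth complete intersection constraints, with exponent $n^2$. All these bounds grow exponentially with $n$, even when $W$ is a curve whose degree is linear in $n$.

A second group of results uses invariants of $W$ itself. Polar degrees and their affine versions bound the number of critical points of distance functions [7], of polynomials on smooth varieties [8], and of linear functions [9]. Jelonek and Kurdyka [10] bounded generalized critical values on smooth varieties. These results concern smooth points only, and so they do not bound the degree of $f^*$ in general.

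**Example 1.1** Let $W\subset\mathbb C^4$ be the union of the plane $X_3=\sqrt{-1}X_1$, $X_4=\sqrt{-1}X_2$ and its conjugate. Then $V=\{0\}$, so every objective is minimized at the singular point. Projecting to a hypersurface does not preserve the problem: a general real projection to $\mathbb C^3$ gives two conjugate planes, which share a whole real line.

Our method is to leave $\mathbb R^n$ while staying on $W$. A minimizer which is not detected by the conormal variety of $W$ can be approached by non-real points of $W$. On the complex points, a multiplier rule holds even at singularities.

**Main contributions.** An *extremal value* of $f$ on a set is a finite infimum or the value at a local minimizer. Throughout, $\deg f\le D$ and $D\ge2$.

- For equidimensional $W$, we construct two polynomials from the conormal variety of $W$ alone whose roots include all extremal values on $V$ (Theorem 3.8(i)). Real radicals and recursion on singular loci are not needed.
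- If the $\mathbb Q$-irreducible components of $W$ have dimension at most $d$ and degree at most $\Delta$, every extremal value on $V$ has degree at most
$$\Delta\sum_{i=0}^d(\Delta-1)^i(D-1)^{d-i}, \tag{2}$$
and we compute $f^*$ from polynomials of at most this degree (Theorems 3.8(ii) and 4.1). The number (2) is the Nie–Ranestad degree for a generic hypersurface in $\mathbb C^{d+1}$. Thus singularities, high codimension and failure of attainment never raise the degree above that of this case.
- We extend the bound to inequality constraints (Theorem 5.1). For $1\le d<n$ it is attained by a local minimum value, and by the global infimum if $D$ or $\Delta$ is even (Theorem 5.2).

We claim no improvement in running time. Linear objectives are covered by taking $D=2$, and we do not claim sharpness for them.

Several tools are borrowed. Perturbing a problem and extracting lowest-order coefficients is standard [2, 5]. Counting critical points through conormal varieties follows [7, 8]. Complex conjugation is used to locate isolated real points of curves in [11]. Bounding polar degrees by log-concavity and Castelnuovo's theorem is in the spirit of Zak [12], and deriving multiplier rules by penalization follows McShane [19].

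**Outline of the paper.** Section 2 collects the tools. Section 3 constructs the polynomials and bounds their degrees. Section 4 gives the algorithm, and Section 5 treats inequalities and sharpness.

## 2 Preliminaries

A tuple of complex numbers is *generic over* a countable field $K\subset\mathbb C$ if its entries are algebraically independent over $K$. We omit $K$ when $K=\mathbb Q$. Almost all real tuples are generic over $K$. A generic tuple lies in no constructible null set defined over $K$. For real tuples and real $K$, the same holds for semi-algebraic null sets. Substituting a generic tuple for indeterminates is a field embedding, so we may pass freely between the two. For semi-algebraic geometry we refer to [13].

We write $h_r$ for the sum of all monomials of degree $r$, with $h_0=1$ and $h_r=0$ for $r<0$. Thus $h_r(x,y_1,\dots,y_k)=\sum_i x^ih_{r-i}(y_1,\dots,y_k)$.

For nonzero $R\in K(t)[T]$, multiply $R$ by the power of $t$ which makes it defined and nonzero at $t=0$, and then set $t=0$. We call the result $\mathrm{in}_tR\in K[T]$. For a tuple $u$ of indeterminates and nonzero $R\in K(u)[T]$, clear denominators and take the gcd of the coefficients of the monomials in $u$. We call the result $\mathrm{cont}_uR\in K[T]$. Both operations give nonzero polynomials and do not raise the degree in $T$. The following facts are immediate.

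**(L1)** If $R(t_\nu,c_\nu)=0$, where $t_\nu\to0$, $t_\nu\neq0$ and $c_\nu\to c$, then $\mathrm{in}_tR(c)=0$. If $R=\prod_j(T-c_j(t))$ with Puiseux series $c_j$, the multiplicity of $c$ in $\mathrm{in}_tR$ is the number of $j$ with $c_j(t)\to c$.

**(L2)** If $u$ is generic over $K(c)$ and $R(u,c)=0$, then $\mathrm{cont}_uR(c)=0$.

We use two forms of Bézout's inequality [18, Chapter 12].

**(B1)** In a product of projective spaces, the number of isolated common points of two equidimensional subvarieties of complementary dimensions is at most their intersection number.

**(B2)** Any family of sections of a globally generated line bundle $\mathcal L$ on a projective variety of pure dimension $r$ has at most $\deg c_1(\mathcal L)^r$ isolated common zeros.

Until Section 4, $W$ is defined over $\mathbb Q$ and has pure dimension $d$. Its degree $\Delta$ is the sum of the degrees of its complex components.

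For $z\in W$, let $\mathcal D_z$ be the closure of $\{(v,t)\in\mathbb C^{n+1}\mid t\ne0,\ z+tv\in W\}$. It has pure dimension $d+1$. Its fibre over $t=0$ is the *tangent cone* $C_zW$. This is a complex cone of pure dimension $d$, and it consists of the limits of $(z_\nu-z)/t_\nu$ with $z_\nu\in W$ and $t_\nu\downarrow0$. We also need the open mapping theorem: a holomorphic map from an analytic set of pure dimension $r$ to $\mathbb C^r$ is open near each point that is isolated in its fibre. See [14] for these facts.

The *conormal variety* $\mathcal N\subset\mathbb C^n\times\mathbb C^n$ is the closure of the set of $(z,\xi)$ such that $z$ is a smooth point of $W$ and the linear form $v\mapsto\xi\cdot v=\sum\xi_jv_j$ vanishes on $T_zW$. It has pure dimension $n$, and it is stable under conjugation and under scaling of $\xi$. Write the class of its closure in $\mathbb P^n\times\mathbb P^n$ as

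$$\sum_{i=0}^d\mu_i\,[\mathbb P^{d-i}\times\mathbb P^{n-d+i}]. \tag{3}$$

By [9, Theorem 1.4], $\mu_i$ is the number of critical points of a general linear function on the smooth part of a general $i$-dimensional affine section of $W$. In particular $\mu_0=\Delta$, and an affine subspace has $\mu_i=0$ for $i>0$. We put $\mu_i=0$ for $i>d$.

**Lemma 2.1** *Suppose that $W$ is irreducible over $\mathbb Q$, that $d\ge1$, and that the affine span of $W$ has dimension at least $d+2$. Then for all $i\ge0$,*

$$\mu_i\le\Delta(\Delta-1)^i,\qquad \frac12\sum_{i_1+i_2=i}\mu_{i_1}\mu_{i_2}\le\Delta(\Delta-1)^{i+1}.$$

*Proof* The complex components of $W$, say $r$ in number, are conjugate. So each has degree $\Delta'=\Delta/r$ and numbers $\mu_i/r$. The bidegrees of an irreducible subvariety of $\mathbb P^n\times\mathbb P^n$ form a log-concave sequence without internal zeros (Khovanskii–Teissier; see [15]). Hence $\mu_i\le\Delta\theta^i$ with $\theta=\mu_1/\Delta$.

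A general curve section of a component is irreducible. Let $\gamma$ be its geometric genus. The Riemann–Hurwitz formula gives $\mu_1/r\le2\gamma-2+2\Delta'$.

If $r\ge2$, the inequality $\gamma\le(\Delta'-1)(\Delta'-2)/2$ gives $\theta\le\Delta'-1\le\Delta/2-1$. If $r=1$, the curve is not planar, so $\Delta\ge3$, and Castelnuovo's bound gives $\gamma\le\lfloor(\Delta-2)^2/4\rfloor$ [16, Chapter III]. Then $\theta\le\Delta/2$, and $\theta\le4/3$ if $\Delta=3$. In all cases,

$$\Delta\le2(\Delta-1),\qquad \Delta\theta\le(\Delta-1)^2,\qquad \theta\le\tfrac23(\Delta-1).$$

The first assertion follows. For the second it suffices that $\frac12(i+1)\Delta\theta^i\le(\Delta-1)^{i+1}$. The cases $i=0,1$ are the first two displayed inequalities. The rest follow by induction, because $\frac{i+2}{i+1}\theta\le\Delta-1$ for $i\ge1$. ∎

## 3 Main Results

### 3.1 Properties of $\mathcal N$

Part (i) of the next lemma is a special case of known results on limits of tangent spaces [17]. We include a short proof.

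**Lemma 3.1** (i) *If $\xi$ vanishes on $C_zW$, then $(z,\xi)\in\mathcal N$.*

(ii) *If a $C^1$ function $\psi:\mathbb C^n\to\mathbb R$ has a local minimum on $W$ at $z$, then $(z,\partial\psi(z))\in\mathcal N$, where $\partial\psi=(\partial\psi/\partial z_j)_j$.*

*Proof* In the situation of (ii), $\mathrm{Re}(\partial\psi(z)\cdot v)\ge0$ for all $v\in C_zW$. This cone is stable under complex scaling, so $\partial\psi(z)$ vanishes on it. Thus (ii) follows from (i).

The same remark shows that if $x$ is a point of $W$ nearest to $y\in\mathbb C^n$, then $\overline{y-x}$ vanishes on $C_xW$, whose span has dimension at least $d$. So the points $y$ with a singular nearest point form a semi-algebraic set of real dimension at most $2(d-1)+2(n-d)<2n$.

To prove (i), choose $y_t=z+t\bar\xi+o(t)$ outside this set as $t\downarrow0$, and let $x_t\in W$ be nearest to $y_t$. Since $\|y_t-x_t\|\le\|y_t-z\|$, the vectors $(x_t-z)/t$ are bounded, and each limit $v$ satisfies $\|\bar\xi-v\|\le\|\bar\xi\|$. But $v\in C_zW$ is Hermitian-orthogonal to $\bar\xi$, so $v=0$. Since $x_t$ is smooth, $(x_t,\overline{(y_t-x_t)}/t)$ lies in $\mathcal N$. These points tend to $(z,\xi)$. ∎

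For a real $d\times n$ matrix $A$, put

$$M_A=\{z\in W\setminus\mathbb R^n\mid Az\in\mathbb R^d\}.$$

**Lemma 3.2** *Let $x$ be a local minimizer on $V$ of a real polynomial $\psi$. If $\ker A\cap C_xW=\{0\}$ and $x\notin\mathrm{cl}(M_A)$, then $(x,\nabla\psi(x))\in\mathcal N$.*

*Proof* The map $A$ is finite and surjective on each component of $C_xW$. Let $v\in C_xW$ with $Av$ real. The point $(v,0)$ is isolated in its fibre under the map $\mathcal D_x\to\mathbb C^{d+1}$, $(v',t)\mapsto(Av',t)$, so this map is open there. Hence, for small real $t$ of either sign, there are $v_t\to v$ with $x+tv_t\in W$ and $Av_t=Av$.

As $x\notin\mathrm{cl}(M_A)$, the points $x+tv_t$ are real for small $t$. Therefore $\psi(x+tv_t)\ge\psi(x)$, which gives $\nabla\psi(x)\cdot v=0$. On each component of $C_xW$, the vectors $v$ considered map onto $\mathbb R^d$, so they are Zariski dense. Now apply Lemma 3.1(i). ∎

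### 3.2 Properties of Two Critical Systems

Fix $g=(g_1,\dots,g_k)$ in $\mathbb Q[X]$ with $0\le k\le d$, $\deg g_j\le e_j$ and $e_j\ge1$. Introduce scalar parameters $\varepsilon,\rho,\sigma$, vectors $a$ and $b$ of lengths $n$ and $k$, a $d\times n$ matrix $A$, a row vector $\ell$ of length $n$, and a symmetric $n\times n$ matrix $Q$. Put

$$\varphi=f+\varepsilon\sum_{j=1}^n(X_j-a_j)^2,\qquad G_1(z)=\varphi(z),\qquad H_1(z)=g(z)-b,$$

$$G_2(z,w)=\varphi\Big(\frac{z+w}2\Big)-\rho^{-1}(z-w)^TQ(z-w),$$

$$H_2(z,w)=\Big(g\Big(\frac{z+w}2\Big)-b,\ A(z-w),\ \ell(z-w)-\sigma\Big).$$

For $m=1,2$, regard $\mathcal N^m$ as a subset of $\mathbb C^{mn}\times\mathbb C^{mn}$ and define

$$\Sigma_m=\{u\in W^m\mid H_m(u)=0,\ (u,\nabla G_m(u)+dH_m(u)^T\lambda)\in\mathcal N^m\text{ for some }\lambda\}.$$

With $|i|=i_1+\dots+i_m$, set

$$N_m=e_1\cdots e_k\sum_{i\in\mathbb N^m}\mu_{i_1}\cdots\mu_{i_m}\,h_{d+1-m-k-|i|}(D-1,e_1-1,\dots,e_k-1). \tag{4}$$

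**Lemma 3.3** *For generic complex values of the parameters, the following hold.*

(i) *Suppose that $H_m(u)=0$, $u_\nu\to u$, $\eta_\nu\to0$, and $(u_\nu,\nabla G_m(u_\nu)+\eta_\nu+dH_m(u_\nu)^T\lambda_\nu)\in\mathcal N^m$. Then $u\in\Sigma_m$.*

(ii) *$\Sigma_m$ has at most $N_m$ points.*

*Proof* (i) For $\sigma\ne0$, every zero of $H_2$ has $z\ne w$. So at each of its zeros, $H_m$ is a submersion as a function of $(b,A,\ell)$. Fix a Whitney stratification of $W$. By parametric transversality, for almost all parameters, $0$ is a regular value of $H_m$ on $\mathbb C^{mn}$ and on each product of $m$ strata.

By Whitney's condition (a), a covector in $\mathcal N$ vanishes on the tangent space of the stratum through its base point. Hence, for almost all parameters,

$$H_m(u)=0\ \text{ and }\ (u,dH_m(u)^T\lambda)\in\mathcal N^m\quad\Longrightarrow\quad\lambda=0. \tag{5}$$

Property (5) and regularity on $\mathbb C^{mn}$ are constructible conditions over $\mathbb Q$, so they hold for generic parameters.

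If $(\lambda_\nu)$ were unbounded, dividing the covector by $\|\lambda_\nu\|$ and passing to a limit would contradict (5). So a subsequence converges, and $u\in\Sigma_m$.

(ii) The set

$$\Gamma=\{(u,\nabla G_m(u)+dH_m(u)^T\lambda)\mid u\in\mathbb C^{mn},\ H_m(u)=0,\ \lambda\in\mathbb C^\kappa\},$$

where $\kappa$ is the number of components of $H_m$, is empty or a smooth variety of pure dimension $mn$. The set $\Sigma_m$ is a projection of $\Gamma\cap\mathcal N^m$.

We first show that this intersection is finite. Fix nonzero $\varepsilon,\rho,\sigma$ and a point $(u,\zeta,\lambda)\in\mathcal N^m\times\mathbb C^\kappa$, with $z\ne w$ if $m=2$. The equation $H_m(u)=0$ imposes $\kappa$ independent affine conditions on $(b,A,\ell)$. The equation $\zeta=\nabla G_m(u)+dH_m(u)^T\lambda$ then imposes $mn$ independent affine conditions on $(a,Q)$. For $m=2$ this follows from

$$\partial_zG_2+\partial_wG_2=\nabla\varphi\Big(\frac{z+w}2\Big),\qquad \partial_zG_2-\partial_wG_2=-4\rho^{-1}Q(z-w).$$

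As $\dim(\mathcal N^m\times\mathbb C^\kappa)=mn+\kappa$, the incidence set has dimension at most that of the parameter space. Its generic fibre is therefore finite.

By (B1) and (3), it remains to bound the number of points of $\Gamma\cap(\Lambda\times\Lambda')$. Here $\Lambda$ is a product of general affine subspaces of dimensions $d-i_1,\dots,d-i_m$, and $\Lambda'$ is a product of general affine subspaces of the complementary dimensions. This number is finite and equals the corresponding intersection number, by Kleiman's transversality theorem.

The variety $Y=\Lambda\cap H_m^{-1}(0)$ is empty or has pure dimension $r=d+1-m-k-|i|$, and $\deg Y\le e_1\cdots e_k$. The components of $H_m$ after the $k$-th have constant gradients; let $J$ be their span. The points being counted map onto the pairs $(u,\lambda)\in Y\times\mathbb C^k$ with

$$\nabla G_m(u)+\sum_{j=1}^k\lambda_j\nabla H_{m,j}(u)\in\Lambda'+J.$$

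The fibres of this map are finite affine spaces, so it is a bijection.

The displayed condition consists of equations $U_0(u)+\sum\lambda_jU_j(u)=0$ with $\deg U_0\le D-1$ and $\deg U_j\le e_j-1$. These are sections of the tautological quotient line bundle on the projective bundle of $\mathcal O(D-1)\oplus\bigoplus_j\mathcal O(e_j-1)$ over the projective closure of $Y$. This line bundle is globally generated, and its top self-intersection is $\deg Y\cdot h_r(D-1,e_1-1,\dots,e_k-1)$. Now (B2) gives (ii). ∎

Treating the parameters as indeterminates, put

$$R_m=\prod_{u\in\Sigma_m}(T-G_m(u)).$$

By Galois invariance, the coefficients are rational functions of the parameters over $\mathbb Q$. Let $E$ be the product of the distinct monic irreducible factors of $\mathrm{in}_\sigma R_2$ that occur *at least twice*, and put

$$R_2'=\mathrm{cont}_{A,\ell,Q}\ \mathrm{in}_\rho E.$$

Then $R_1$ and $R_2'$ are nonzero elements of $\mathbb Q(\varepsilon,a,b)[T]$, and

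$$\deg R_1\le N_1,\qquad \deg R_2'\le N_2/2. \tag{6}$$

**Lemma 3.4** *Let $Z\subset\mathbb R^n$ be semi-algebraic over a countable field $K\subset\mathbb R$, let $\varepsilon\in\mathbb R\setminus\{0\}$, and let $a\in\mathbb R^n$ be generic over $K(\varepsilon)$. Then every local minimizer of $\varphi$ on $Z$ is strict.*

*Proof* Partition $Z$ into finitely many smooth semi-algebraic manifolds. By Sard's theorem, for almost all $a$ the function $\varphi$ is Morse on each of them, and so has finitely many local minimizers on $Z$. This last condition is semi-algebraic over $K(\varepsilon)$, so it holds for generic $a$. A non-strict local minimizer is a limit of other local minimizers. ∎

**Theorem 3.5** *Let $(\varepsilon,a,b)$ be real and generic, and let $p$ be a local minimizer of $\varphi$ on $V_b=\{x\in V\mid g(x)=b\}$. Then $\varphi(p)$ is a root of $R_1R_2'$.*

*Proof* By Lemma 3.4, there is a closed ball $B\subset\mathbb C^n$ centred at $p$ such that $p$ is the only minimizer of $\varphi$ on $V_b\cap B$. Let $x_\nu$ minimize $\varphi+\nu\|g-b\|^2$ on $V\cap B$. The minimum is at most $\varphi(p)$, so every limit point of $(x_\nu)$ lies in $V_b\cap B$ and has $\varphi\le\varphi(p)$. Thus $x_\nu\to p$.

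Let $K=\mathbb Q(\varepsilon,a,b,p,x_1,x_2,\dots)$, and choose a real $A$ generic over $K$. The tangent cones at $p$ and at all $x_\nu$ are defined over $K$, so they meet $\ker A$ only in $0$.

If $p\notin\mathrm{cl}(M_A)$, Lemma 3.2 applies to $x_\nu$ for large $\nu$. Lemma 3.3(i) then gives $p\in\Sigma_1$, so $R_1(\varphi(p))=0$. From now on assume $p\in\mathrm{cl}(M_A)$.

*Step 1: non-real slices approach $p$.* Let $M_{A,b}=\{z\in M_A\mid g(\mathrm{Re}\,z)=b\}$. By Hardt's theorem [13, Theorem 9.3.2], the map $z\mapsto g(\mathrm{Re}\,z)$ is trivial, compatibly with $M_A$, over each piece of a finite semi-algebraic partition of $\mathbb R^k$. Hence, for almost all $b$, every $z\in\mathrm{cl}(M_A)$ with $g(\mathrm{Re}\,z)=b$ lies in $\mathrm{cl}(M_{A,b})$. The exceptional values form a semi-algebraic null set defined over $\mathbb Q(A)$, and our $b$ is generic over $\mathbb Q(A)$. So $p\in\mathrm{cl}(M_{A,b})$.

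The curve selection lemma gives a path $\alpha$ with $\alpha(0)=p$ and $\alpha((0,1])\subset M_{A,b}$. Choose a real $\ell$, generic over $K(A)$, with $\ell\,\mathrm{Im}\,\alpha(1/\nu)\ne0$ for all $\nu\ge1$. Replacing $\alpha$ by $\bar\alpha$ if necessary, infinitely many of these numbers are positive. By the intermediate value theorem, the compact sets

$$Z_t=\{z\in W\cap B\mid g(\mathrm{Re}\,z)=b,\ A\,\mathrm{Im}\,z=0,\ 2\ell\,\mathrm{Im}\,z=t\}$$

contain points that tend to $p$ as $t\downarrow0$. Their equations say that $H_2(z,\bar z)=0$ for $\sigma=\sqrt{-1}\,t$.

*Step 2: minimizers on the slices give points of $\Sigma_2$.* Choose a positive definite $Q$ generic over $K(A,\ell)$. For $\rho>0$ put

$$\psi(z)=G_2(z,\bar z)=\varphi(\mathrm{Re}\,z)+4\rho^{-1}(\mathrm{Im}\,z)^TQ\,\mathrm{Im}\,z.$$

The compact sets $L_\rho=\{z\in W\cap B\mid g(\mathrm{Re}\,z)=b,\ \psi(z)\le\varphi(p)\}$ decrease to $\{p\}$ as $\rho\downarrow0$. Fix $\rho$ transcendental over $K(A,\ell,Q)$ and so small that $L_\rho$ lies in the interior of $B$.

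Take $t_\nu\downarrow0$, each transcendental over $K(A,\ell,Q,\rho)$, and let $z_\nu$ minimize $\psi$ on $Z_{t_\nu}$. After passing to a subsequence, $z_\nu\to q$. By Step 1, $\psi(q)\le\varphi(p)$. So $q\in L_\rho$, and $z_\nu$ is interior to $B$ for large $\nu$.

Fix such a $\nu$ and put $\sigma=\sqrt{-1}\,t_\nu$. By the argument used for $(x_\nu)$, the minimizers on $W\cap B$ of

$$\psi(z)+\|z-z_\nu\|^2+j\,\|H_2(z,\bar z)\|^2$$

tend to $z_\nu$ as $j\to\infty$. Each component of $H_2(z,\bar z)$ is either always real or always purely imaginary. So this function equals $\Phi(z,\bar z)$, where

$$\Phi(z,w)=G_2(z,w)+(z-z_\nu)\cdot(w-\bar z_\nu)+j\sum_i\pm H_{2,i}(z,w)^2.$$

At an interior minimizer $z$, Lemma 3.1(ii) gives $(z,\partial_z\Phi(z,\bar z))\in\mathcal N$. Conjugating gives $(\bar z,\partial_w\Phi(z,\bar z))\in\mathcal N$. Letting $j\to\infty$ and applying Lemma 3.3(i), we obtain $(z_\nu,\bar z_\nu)\in\Sigma_2$.

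*Step 3: $\psi(q)$ is a multiple root of $\mathrm{in}_\sigma R_2$.* Keep all parameters except $\sigma$ fixed. The points of $\Sigma_2$ are then finitely many convergent Puiseux series in $\sigma$. One of them, say $u(\sigma)=(z(\sigma),w(\sigma))$, takes the value $(z_\nu,\bar z_\nu)$ at $\sqrt{-1}\,t_\nu$ for infinitely many $\nu$. Hence $u(0)=(q,\bar q)$, and $\psi(q)$ is a root by (L1).

Suppose that this root is simple. Then $u$ is the only series in $\Sigma_2$ along which $G_2\to\psi(q)$. Its conjugates under the monodromy around $\sigma=0$ have the same limit, so they equal $u$. Thus $u$ is holomorphic at $0$.

The definition of $\Sigma_2$ is invariant under $(z,w,\sigma)\mapsto(w,z,-\sigma)$, and $G_2$ is symmetric. Uniqueness therefore also gives $w(\sigma)=z(-\sigma)$. In particular $q=\bar q$. The only real point of $L_\rho$ is $p$, so $z(0)=p$ and $z'(0)\in C_pW$. Differentiating

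$$A(z(\sigma)-z(-\sigma))=0,\qquad \ell(z(\sigma)-z(-\sigma))=\sigma$$

gives $Az'(0)=0$ and $2\ell z'(0)=1$. This contradicts $\ker A\cap C_pW=\{0\}$. The root is therefore multiple, and $E(\psi(q))=0$.

*Step 4: passage to the limit.* Let $\rho\downarrow0$ through values transcendental over $K(A,\ell,Q)$. Then $q\to p$, and $\varphi(\mathrm{Re}\,q)\le\psi(q)\le\varphi(p)$ shows that $\psi(q)\to\varphi(p)$. By (L1), $\varphi(p)$ is a root of $\mathrm{in}_\rho E$. Since $\varphi(p)\in K$ and $(A,\ell,Q)$ is generic over $K$, (L2) gives $R_2'(\varphi(p))=0$. ∎

**Proposition 3.6** *Let $W$ be irreducible over $\mathbb Q$. There is a set $\mathcal R(W,g)$ of at most two nonzero polynomials in $\mathbb Q(\varepsilon,a,b)[T]$, each of degree at most*

$$\delta=\Delta\,e_1\cdots e_k\,h_{d-k}(\Delta-1,D-1,e_1-1,\dots,e_k-1),$$

*such that, for real generic $(\varepsilon,a,b)$, every local minimum value of $\varphi$ on $V_b$ is a root of one of them.*

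*Proof* Case I: $d=0$ or $W$ is an affine subspace. Then $H_2$ has no zero on $W\times W$ for generic parameters, so $R_2'=1$. Also $N_1=\delta$. Take $\mathcal R=\{R_1\}$.

Case II: $d\ge1$ and the affine span $W'$ of $W$ has dimension $d+1$. Then $W'$ is defined over $\mathbb Q$, and $W=W'\cap\{F=0\}$ for some $F\in\mathbb Q[X]$ of degree $\Delta$. Let $R$ be the polynomial given by Case I for $W'$, with constraints $(F,g)$ and levels $(b_0,b)$. By (4), $\deg R\le\delta$. Take $\mathcal R=\{\mathrm{in}_{b_0}R\}$.

Let $p$ be a local minimizer on $V_b$, and choose $B$ as in Theorem 3.5. Since $b$ is generic, $\{x\in W'\cap\mathbb R^n\mid g(x)=b\}$ is a manifold of dimension $d+1-k$, whereas $\dim V_b\le d-k$. So $F$ does not vanish identically on this manifold near $p$. Its level sets $F=b_0$ therefore contain points tending to $p$ as $b_0\to0$ from a suitable side.

The minimizers of $\varphi$ on these level sets within $B$ tend to $p$, so they are eventually local minimizers. For $b_0$ transcendental over $\mathbb Q(\varepsilon,a,b)$, their values are roots of $R$. Now apply (L1).

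Case III: $d\ge1$ and the span has dimension at least $d+2$. Take $\mathcal R=\{R_1,R_2'\}$ and apply Theorem 3.5. Abbreviate $h_r(D-1,e_1-1,\dots,e_k-1)$ to $h_r$. Lemma 2.1 gives

$$N_1\le e_1\cdots e_k\sum_{i\ge0}\Delta(\Delta-1)^ih_{d-k-i}=\delta,$$

$$\frac{N_2}2\le e_1\cdots e_k\sum_{i\ge0}\Delta(\Delta-1)^{i+1}h_{d-k-i-1}\le\delta.$$

The degree bound follows from (6). ∎

### 3.3 Application to Problem (1)

**Lemma 3.7** *Let $c$ be an extremal value of $f$ on a closed set $S\subset\mathbb R^n$. For every $a$ in some nonempty open set, $\varphi$ has local minimizers $p_\varepsilon$ on $S$, for $\varepsilon>0$, with $\varphi(p_\varepsilon)\to c$ as $\varepsilon\downarrow0$.*

*Proof* If $c=\inf_Sf$, take any $a$. Then $\varphi$ is coercive on $S$, and $c\le\min_S\varphi\le f(x)+\varepsilon\|x-a\|^2$ for each $x\in S$. So the minimum tends to $c$.

Otherwise, let $c=f(x)$ be the minimum of $f$ on the part of $S$ within distance $3r$ of $x$, and take $\|a-x\|<r$. A minimizer $p_\varepsilon$ of $\varphi$ on this part satisfies $\|p_\varepsilon-a\|\le\|x-a\|$. It is therefore a local minimizer on $S$, and $c\le\varphi(p_\varepsilon)\le c+\varepsilon r^2$. ∎

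**Theorem 3.8** *Let $W$ be defined over $\mathbb Q$, of pure dimension $d$ and degree $\Delta$. Let $f\in\mathbb Q[X]$ have degree at most $D$, where $D\ge2$, and let $c$ be an extremal value of $f$ on $V=W\cap\mathbb R^n$. Take $k=0$ in the constructions above.*

(i) *The number $c$ is a root of $P_1=\mathrm{cont}_a\,\mathrm{in}_\varepsilon R_1$ or of $P_2=\mathrm{cont}_a\,\mathrm{in}_\varepsilon R_2'$. These are nonzero polynomials in $\mathbb Q[T]$ with*

$$\deg P_1\le\sum_{i\le d}\mu_i(D-1)^{d-i},\qquad \deg P_2\le\frac12\sum_{i+j\le d-1}\mu_i\mu_j(D-1)^{d-1-i-j}.$$

(ii) *If $W$ is irreducible over $\mathbb Q$, then $c$ is a root of $\mathrm{cont}_a\,\mathrm{in}_\varepsilon R$ for some $R\in\mathcal R(W,\emptyset)$. In particular, the degree of $c$ over $\mathbb Q$ is at most* (2).

*Proof* Choose $a$ generic over $\mathbb Q(c)$ in the open set of Lemma 3.7. Let $\varepsilon\downarrow0$ along a sequence of numbers transcendental over $\mathbb Q(a)$. Apply Theorem 3.5, or Proposition 3.6, to $p_\varepsilon$. Along a subsequence, $\varphi(p_\varepsilon)$ is a root of the same polynomial. Facts (L1) and (L2) give the asserted roots, and (6) and Proposition 3.6 give the degrees. ∎

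**Example 1.1 (continued)** Let $f$ be linear. The form $\sum X_j^2$ vanishes on both planes, so $\varphi$ is affine and non-constant on each. Hence $\Sigma_1=\emptyset$ and $P_1=1$. The equations $H_2=0$ force $z$ and $w$ into different planes and define two lines in $W\times W$. On each line $G_2$ is quadratic and has one critical point. Thus $\deg R_2=2$ and $\deg P_2\le1$, and the theorem gives $P_2=T-f(0)$.

## 4 The Algorithm

The polynomials of Section 3 can be computed with Gröbner bases over the field of parameters. The conormal variety is obtained by saturation, and the radical ideal of $\Sigma_m$ by elimination and a zero-dimensional radical computation. Then $R_m$ is the characteristic polynomial of multiplication by $G_m$ modulo this ideal. We also use real root isolation and a test for emptiness of semi-algebraic sets [2].

$\mathsf{Infimum}(f,W)$

1. If $V=W\cap\mathbb R^n$ is empty, return $+\infty$.
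2. Compute the $\mathbb Q$-irreducible components $W_i$ of $W$.
3. Compute the set $\mathcal P$ of all $\mathrm{cont}_a\,\mathrm{in}_\varepsilon R$ with $R\in\bigcup_i\mathcal R(W_i,\emptyset)$.
4. Let $c_1<\dots<c_r$ be the real roots of the members of $\mathcal P$. Choose rational numbers $t_0<c_1<t_1<\dots<c_r<t_r$.
5. Find the least $j$ with $V\cap\{f\le t_j\}\ne\emptyset$. Return $-\infty$ if $j=0$, and $c_j$ otherwise.

**Theorem 4.1** *Let $W$ be defined over $\mathbb Q$, with $\mathbb Q$-irreducible components of dimension at most $d$ and degree at most $\Delta$. Let $f\in\mathbb Q[X]$ have degree at most $D$, where $D\ge2$. Then $\mathsf{Infimum}$ returns $f^*$. The set $\mathcal P$ has at most two members for each component, each of degree at most* (2).

*Proof* If $f^*=-\infty$, then $j=0$. If $f^*$ is finite, it is the infimum on the real part of some $W_i$, so it is one of the roots $c_j$ by Theorem 3.8(ii). The set $V\cap\{f\le t\}$ is empty for $t<f^*$ and nonempty for $t>f^*$, so Step 5 selects this root. The degree bound follows from Proposition 3.6, since (2) is nondecreasing in $d$ and $\Delta$. ∎

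**Remark 4.2** If $W$ is given by equations of degree at most $D$, we may take $\Delta=D^n$. Then (2) is at most $(d+1)D^{n(d+1)}$, in place of the bound $(nD)^{2^{O(dn^2)}}$ of [1]. Remark 5.3 gives a bound in terms of $n$ and $D$ alone. For a curve of degree $\Delta$ in any ambient space, (2) equals $\Delta(\Delta+D-2)$.

## 5 Extension to Semi-Algebraic Sets

Let $g_1,\dots,g_s\in\mathbb Q[X]$ satisfy $\deg g_j\le e_j$, where $e_j\ge1$ and $s\ge0$, and put

$$S=\{x\in W\cap\mathbb R^n\mid g_1(x)\ge0,\dots,g_s(x)\ge0\}.$$

For $I\subset\{1,\dots,s\}$ with $|I|\le d$, define

$$\delta_I=\Delta\prod_{j\in I}e_j\cdot h_{d-|I|}\big(\Delta-1,\ D-1,\ (e_j-1)_{j\in I}\big).$$

The number $\delta_\emptyset$ is (2).

**Theorem 5.1** *Under the hypotheses of Theorem* 4.1*, every extremal value $c$ of $f$ on $S$ has degree at most $\max_I\delta_I$ over $\mathbb Q$.*

*Proof* The value $c$ is extremal on the part of $S$ lying in some component of $W$, and $\delta_I$ is nondecreasing in $d$ and $\Delta$. So we may assume that $W$ is irreducible over $\mathbb Q$, of dimension $d$ and degree $\Delta$.

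Choose $(a,\beta)$ generic over $\mathbb Q(c)$, with $a$ as in Lemma 3.7 and $\beta\in\mathbb R_{>0}^s$. Let $\varepsilon>0$ be transcendental over $\mathbb Q(a,\beta)$. By Lemma 3.4, $p_\varepsilon$ is the only minimizer of $\varphi$ on $S\cap B$ for some closed ball $B$ centred at $p_\varepsilon$.

Take $t_\nu\downarrow0$, each transcendental over $\mathbb Q(\varepsilon,a,\beta)$, and let $x_\nu$ minimize $\varphi$ on

$$\{x\in V\cap B\mid g_j(x)\ge-t_\nu\beta_j\text{ for all }j\}.$$

This set contains $p_\varepsilon$, and its points accumulate only in $S\cap B$ as $\nu\to\infty$. Hence $x_\nu\to p_\varepsilon$. Along a subsequence, the set $I$ of constraints active at $x_\nu$ is constant.

Put $g_I=(g_j)_{j\in I}$ and $b=g_I(x_\nu)=-t_\nu\beta_I$. The tuple $(\varepsilon,a,b)$ is generic. Since $\mathbb Q(x_\nu)$ has transcendence degree at most $d$, we have $|I|\le d$. For large $\nu$, the point $x_\nu$ is a local minimizer of $\varphi$ on $\{x\in V\mid g_I(x)=b\}$.

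By Proposition 3.6 and (L1), $\varphi(p_\varepsilon)$ is a root of $\mathrm{in}_tR(\varepsilon,a,-t\beta_I,T)$ for some $R\in\mathcal R(W,g_I)$. There are finitely many pairs $(I,R)$, so one of them occurs along a sequence $\varepsilon\downarrow0$. By (L1) and (L2), $c$ is a root of

$$\mathrm{cont}_{a,\beta}\ \mathrm{in}_\varepsilon\ \mathrm{in}_t\,R(\varepsilon,a,-t\beta_I,T).$$

This is a nonzero polynomial over $\mathbb Q$ of degree at most $\delta_I$. ∎

**Theorem 5.2** *Let $1\le d<n$, $\Delta\ge1$, $D\ge2$, $s\ge0$ and $e_1,\dots,e_s\ge1$. There are data as in Theorem* 5.1*, with $W$ irreducible of dimension $d$ and degree $\Delta$, for which a local minimum value has degree exactly $\max_I\delta_I$. If $D$ or $\Delta$ is even, this value can be taken to be the global minimum.*

*Proof* We may assume that $n=d+1$ and that the maximum occurs at $I=\{1,\dots,k\}$. Put $g_j=1$ for $j>k$ and $W=\{F=0\}$. Let the data $(F,g_1,\dots,g_k,f)$ range over all polynomials of degrees at most $\Delta,e_1,\dots,e_k,D$. By [4, Proposition 2.1 and Theorem 2.2], for general data the equations $F=g_1=\dots=g_k=0$ have independent gradients at their common zeros, and the system

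$$F=g_1=\dots=g_k=0,\qquad \nabla f+\lambda_0\nabla F+\sum_{j=1}^k\lambda_j\nabla g_j=0 \tag{7}$$

has exactly $\delta_I$ complex solutions.

For fixed $(x,\lambda)$, the equations (7) are independent linear conditions on the data. So the incidence variety is irreducible, and the solutions are conjugate over the field generated by the indeterminate coefficients. Along a solution, the derivative of $f(x)$ with respect to the coefficient of $X_j$ in $f$ is $x_j$. Distinct solutions therefore have distinct values, and $\prod(T-f(x))$ is irreducible of degree $\delta_I$.

By Hilbert's irreducibility theorem [20, Chapter 9], the rational specializations which preserve irreducibility and avoid a given proper algebraic subset are dense in the real topology. It thus suffices to find a nonempty open set of real data having a minimizer that solves (7).

Start with $F=X_{d+1}$, $g_j=X_j$ for $j\le k$, and $f=\|X\|^2+X_1+\dots+X_k$. If $D$ is even, add $\|X\|^D$ to $f$. If $\Delta$ is even, add $\|X\|^\Delta$ to $F$. The origin is the unique global minimizer, and the gradients of $F,g_1,\dots,g_k$ are independent there. So all nearby data have a local minimizer near the origin.

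All of $g_1,\dots,g_k$ are active at this minimizer. Indeed, $\nabla f$ is close to $(1,\dots,1,0,\dots,0)$, so it is not in the span of $\nabla F$ and a proper subset of the $\nabla g_j$. Hence the minimizer solves (7).

If $D$ is even, nearby objectives are uniformly coercive. If $\Delta$ is even, nearby feasible sets are uniformly bounded. In both cases the global minimizers are near the origin, and the same argument applies to them. ∎

**Remark 5.3** Theorem 5.1 lets us choose which equations to absorb into $W$, the others being written as pairs of inequalities. Absorbing all of them, when there are no other constraints, gives (2). Absorbing none, with all degrees at most $D$, gives $\max_k\binom nkD^k(D-1)^{n-k}\le(2D-1)^n$. This maximum is the degree bound found in [5] for even $D$ and a nonempty compact set of minimizers. That bound is therefore the case $W=\mathbb C^n$ of Theorem 5.1.

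## References

[1] Wang C, Yang Z H, and Zhi L, Global optimization of polynomials over real algebraic sets, *J. Syst. Sci. Complex.*, 2019, **32**: 158–184.

[2] Basu S, Pollack R, and Roy M F, *Algorithms in Real Algebraic Geometry*, Springer, 2006.

[3] Greuet A and Safey El Din M, Probabilistic algorithm for polynomial optimization over a real algebraic set, *SIAM J. Optim.*, 2014, **24**: 1313–1343.

[4] Nie J and Ranestad K, Algebraic degree of polynomial optimization, *SIAM J. Optim.*, 2009, **20**: 485–502.

[5] Jeronimo G, Perrucci D, and Tsigaridas E, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, *SIAM J. Optim.*, 2013, **23**: 241–255.

[6] El Hilany B and Tsigaridas E, Bounds on the infimum of polynomials over a generic semi-algebraic set using asymptotic critical values, arXiv:2407.17093.

[7] Draisma J, Horobeţ E, Ottaviani G, Sturmfels B, and Thomas R, The Euclidean distance degree of an algebraic variety, *Found. Comput. Math.*, 2016, **16**: 99–149.

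[8] Safey El Din M and Spaenlehauer P J, Critical point computations on smooth varieties: Degree and complexity bounds, *Proc. ISSAC*, 2016, arXiv:1605.02518.

[9] Maxim L G, Rodriguez J I, Wang B, and Wu L, Linear optimization on varieties and Chern–Mather classes, *Adv. Math.*, 2024, arXiv:2208.09073.

[10] Jelonek Z and Kurdyka K, Quantitative generalized Bertini–Sard theorem for smooth affine varieties, *Discrete Comput. Geom.*, 2005, **34**: 659–678.

[11] Lu Y, Bates D J, Sommese A J, and Wampler C W, Finding all real points of a complex curve, *Contemp. Math.*, 2007, **448**: 183–205.

[12] Zak F L, Castelnuovo bounds for higher-dimensional varieties, *Compos. Math.*, 2012, **148**: 1085–1132.

[13] Bochnak J, Coste M, and Roy M F, *Real Algebraic Geometry*, Springer, 1998.

[14] Chirka E M, *Complex Analytic Sets*, Kluwer, 1989.

[15] Huh J, Milnor numbers of projective hypersurfaces and the chromatic polynomial of graphs, *J. Amer. Math. Soc.*, 2012, **25**: 907–927.

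[16] Arbarello E, Cornalba M, Griffiths P A, and Harris J, *Geometry of Algebraic Curves I*, Springer, 1985.

[17] Lê D T and Teissier B, Limites d'espaces tangents en géométrie analytique, *Comment. Math. Helv.*, 1988, **63**: 540–578.

[18] Fulton W, *Intersection Theory*, 2nd ed., Springer, 1998.

[19] McShane E J, The Lagrange multiplier rule, *Amer. Math. Monthly*, 1973, **80**: 922–925.

[20] Lang S, *Fundamentals of Diophantine Geometry*, Springer, 1983.
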